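\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\w}{\mathbf{w}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Limits of Momentum Federated Learning\\ under the Acute-Angle Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum federated learning (MFL) runs the heavy-ball method between aggregations. Its convergence analysis assumes that the angle $\theta$ between the momentum and the current gradient satisfies $\cos\theta\ge0$, and it certifies a constant-factor gain over federated learning (FL). In this paper, we determine how much acceleration this angle condition implies. For smooth strongly convex losses with condition number $\kappa$, the best-tuned method needs $\Theta(\kappa^{2/3})$ iterations per constant factor of accuracy in the worst case. This lies strictly between the order $\kappa$ of FL, which heavy ball cannot improve in general, and the fully accelerated order $\sqrt\kappa$. The slow run is an explicit spiral in dimension four. With a margin $\cos\theta\ge\sigma$, we prove the upper bound $O(\min\{\kappa^{2/3},\sqrt\kappa\,\sigma^{-1/3}\})$. A second construction, which alternates between slow and fast turning, shows that this bound is tight up to a constant for $\sigma\le(\ln\kappa)^{-3}$. For larger $\sigma$ it is tight up to a factor $O(\ln\kappa)$. The upper bound extends to heterogeneous nodes and any aggregation period, with an additive error.
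\end{abstract}

\section{Introduction}
In many learning systems the data remain on the devices that produce them. \textit{Federated learning} (FL) trains a common model by alternating local gradient steps with averaging at a server \cite{mcmahan}. Computation and communication at the devices are both limited \cite{wang}, so it is valuable to reduce the number of iterations.

Momentum is the usual tool for this purpose. On quadratic losses with condition number $\kappa$, the heavy-ball method, also called momentum gradient descent (MGD), reduces the iteration count from order $\kappa$ to order $\sqrt\kappa$ \cite{polyak}. General smooth strongly convex losses are harder. The work in \cite{ghadimi} gave a range of parameters for which MGD converges globally, and the work in \cite{lessard} showed that the best tuning for quadratics can cycle. By \cite{goujaud}, no constant tuning improves on the order $\kappa$. This was recently extended to dimension one \cite{fotopoulos}, and the optimal constant in dimension at least two was found in \cite{hernanz}. Acceleration of MGD therefore needs an additional hypothesis. One option is to assume more of the loss, such as a Lipschitz Hessian \cite{verlet}.

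Liu, Chen, Chen and Zhang \cite{liu} used a hypothesis of another kind. They proposed \textit{momentum federated learning} (MFL) and analyzed it on the condition that the momentum never makes an obtuse angle with the current gradient. This is a condition on the run. It says that the gradient restart test of \cite{odonoghue}, applied to MGD, has not fired. However, the bound in \cite{liu} improves on the best-tuned bound for FL by a factor of at most $4/3$. The cycles that rule out acceleration violate the condition, so they do not say whether a larger gain is possible.

In this paper, we show that the gain is of order $\kappa^{1/3}$ and no larger. To our knowledge, neither direction was known. Our contributions are as follows:
\begin{itemize}
\item \textit{Design of slow runs}: We construct losses on which MGD keeps an acute angle and still converges slowly. One is an explicit spiral with two frequencies. The other keeps a prescribed margin $\cos\theta\ge\sigma$ and turns in bursts.
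\item \textit{Convergence analysis}: We give a potential function that contracts at every step taken at an acute angle. It yields an accelerated linear rate for MGD, and for MFL up to an error caused by heterogeneity.
\item \textit{Matching bounds}: For $\cos\theta\ge0$, the bounds match for every overdamped tuning. The best order over all tunings is $\min\{\kappa^{2/3},\sqrt\kappa\,\sigma^{-1/3}\}$ for $0\le\sigma\le(\ln\kappa)^{-3}$.
\end{itemize}

Section II describes the model and Section III recalls the existing results that we need. Section IV presents the slow runs and Section V the upper bounds. Section VI compares them. Sections VII and VIII contain a discussion and the conclusion. The longer proofs are in the appendices.

\section{System Model}
There are $N$ nodes with local losses $F_i$. The global loss $F$ is their weighted average, with minimizer $\w^*$ and minimum $F^*$.

\begin{assumption}
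Each $F_i$ is $\mu$-strongly convex and $\beta$-smooth on a Euclidean space, with $\kappa\triangleq\beta/\mu\ge4$. The step size $\eta$ and momentum factor $\gamma$ satisfy $0<\eta\beta<1$ and $0\le\gamma<1$.
\end{assumption}

The analysis in \cite{liu} also takes the losses to be Lipschitz. For strongly convex losses this can hold only on bounded sets, where it is automatic, and we do not use it.

Centralized MGD is the iteration
\begin{equation}\label{mgd}
\dd(t)=\gamma\dd(t-1)+\nabla F(\w(t-1)),\qquad \w(t)=\w(t-1)-\eta\dd(t).
\end{equation}
In MFL, node $i$ applies \eqref{mgd} to $F_i$. Every $\tau$ steps, both vectors are replaced by their weighted averages over the nodes. We also write $\w(t),\dd(t)$ for these averages. On the interval $[k]=[(k-1)\tau,k\tau]$, let $\w_{[k]}(t),\dd_{[k]}(t)$ be centralized MGD started from the averages at time $(k-1)\tau$. If $\tau=1$, or if all $F_i$ coincide, MFL is exactly \eqref{mgd}. Hence every lower bound for \eqref{mgd} holds for MFL with any $N$ and $\tau$.

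\begin{definition}[Acute run]
Let $0\le\sigma\le1$. A state $(\w,\dd)$ is $\sigma$-acute if
\[
\ip{\nabla F(\w)}{\dd}\ge\sigma\|\nabla F(\w)\|\,\|\dd\|.
\]
A run of \eqref{mgd} of length $T$ is $\sigma$-acute if its states at $t=0,\dots,T$ are.
\end{definition}

The condition $\cos\theta\ge\sigma$, in the notation of \cite{liu}, says that all the runs $(\w_{[k]},\dd_{[k]})$ are $\sigma$-acute. As in \cite{liu}, the initial momentum is arbitrary. We measure the initial state by
\[
E_0\triangleq\|\w(0)-\w^*\|^2/\eta+\eta\|\dd(0)\|^2 .
\]

\begin{definition}[Time constant]
$\TT(\eta,\gamma,\sigma)$ is the infimum of all $R>0$ for which some constant $M$ satisfies
\[
F(\w(T))-F^*\le Me^{-T/R}E_0
\]
on every $\sigma$-acute run of every length $T$. The constant $M$ may depend on $\eta,\gamma,\sigma,\mu,\beta$, but not on $T$, the loss or the dimension.
\end{definition}

A tuning $(\eta,\gamma)$ is \textit{$\sigma$-feasible} if it has arbitrarily long $\sigma$-acute runs with $E_0>0$. For other tunings the angle condition is eventually vacuous. A tuning is \textit{overdamped} if $\eta\mu<(1-\sqrt\gamma)^2$.

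Table \ref{tab} lists the normalized variables used below. The function $f$ is $m$-strongly convex and $\ell$-smooth, and \eqref{mgd} becomes
\begin{equation}\label{hb}
v_{t+1}=\gamma v_t-g_t,\qquad x_{t+1}=x_t+v_{t+1}.
\end{equation}
A state is $\sigma$-acute when $A_t\ge\sigma\|g_t\|\|v_t\|$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{table}[t]
\caption{Normalized variables}\label{tab}
\centering
\begin{tabular}{ll}
\toprule
\textbf{Notation}&\textbf{Definition}\\
\midrule
$a$; $m$; $\ell$ & $1-\gamma$; $\eta\mu$; $\eta\beta$\\
$x_t$; $v_t$ & $\w(t)-\w^*$; $-\eta\dd(t)$\\
$f(x)$; $f_t$; $g_t$ & $\eta(F(\w^*+x)-F^*)$; $f(x_t)$; $\nabla f(x_t)$\\
$A_t$ & $-\ip{g_t}{v_t}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Existing Results}
\subsection{The MFL Bound}
Suppose that $\|\nabla F_i-\nabla F\|\le\delta_i$ everywhere, and let $\delta$ be the weighted average of the $\delta_i$. Proposition 1 of \cite{liu} gives
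\begin{equation}\label{gap}
\|\w(t)-\w_{[k]}(t)\|\le h(\tau)\qquad(t\in[k]),
\end{equation}
where $h(\tau)$ is explicit, is proportional to $\delta$, and vanishes at $\tau=1$. Let $p$ be the largest ratio $\|\dd_{[k]}(t)\|/\|\nabla F(\w_{[k]}(t))\|$, and let
\begin{equation}\label{alpha}
\alpha=\eta(1-\ell/2)+\eta\gamma(1-\ell)\cos\theta-\eta\ell\gamma^2p^2/2 .
\end{equation}
If $\cos\theta\ge0$ and $\alpha>0$, Proposition 2 of \cite{liu} bounds the error by $1/(T\omega\alpha)$ plus terms that vanish with $h(\tau)$. Here $1/\omega$ is the largest squared distance to $\w^*$ at the start of an interval. The bound for FL \cite{wang} has $\eta(1-\ell/2)$ in place of $\alpha$, and the supremum of this coefficient is $1/(2\beta)$. Since $\alpha\le(2\ell-3\ell^2/2)/\beta\le2/(3\beta)$, the certified gain in this coefficient is at most $4/3$.

\subsection{Interpolation}
We construct losses by prescribing their values and gradients along a run. For data $(x_t,g_t,f_t)$, put
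\[
B_{ij}\triangleq f_j-f_i-\ip{g_i}{x_j-x_i}.
\]

\begin{lemma}[{\cite[Theorem 4]{taylor}}]\label{interp}
Finitely many triples $(x_t,g_t,f_t)$ are points, gradients and values of an $m$-strongly convex, $\ell$-smooth function if and only if, for all $i,j$,
\begin{equation}\label{thg}
B_{ij}\ge\frac m2\|x_j-x_i\|^2+\frac{\|g_j-g_i-m(x_j-x_i)\|^2}{2(\ell-m)} .
\end{equation}
\end{lemma}

In finite dimension the lemma extends to countably many triples by the Arzel\`a--Ascoli theorem. Since $m\le\ell/2$, a sufficient condition for \eqref{thg} is
\begin{equation}\label{suff}
B_{ij}\ge2m\|x_j-x_i\|^2+\frac2\ell\|g_j-g_i\|^2 .
\end{equation}

\section{Design of Slow Runs}
\subsection{Motivation}
Two relations govern an acute run. The first follows from \eqref{hb}, and the second from convexity and smoothness \cite[Theorem 2.1.5]{nesterov}:
\begin{align}
\|v_{t+1}\|^2&=\gamma^2\|v_t\|^2+2\gamma A_t+\|g_t\|^2,\label{kin}\\
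f_t-f_{t+1}&\ge A_{t+1}+\|g_{t+1}-g_t\|^2/(2\ell).\label{desc}
\end{align}
In particular, the loss never increases on an acute run, so the last iterate is also the best one.

The following heuristic explains the exponents and is not used in the proofs. Suppose that the run turns by a small angle $\phi$ per step and that $f$ is comparable to $\|v\|^2$. Then $\|g\|\approx\phi\|v\|$. By \eqref{kin}, turning adds a fraction $\phi^2$ to $\|v\|^2$, while damping removes a fraction $2a$. By \eqref{desc}, the loss has to fall by a fraction of only about $\sigma\phi+\phi^4/\ell$. For $\sigma=0$, steady turning with $\phi^2\approx2a$ maintains the speed and gives a decay rate of order $a^2/\ell$. For larger $\sigma$, the loss spent per unit of speed gained is smallest at $\phi\approx(\sigma\ell)^{1/3}$. The run should then turn this fast for part of the time and coast for the rest.

\subsection{The Runs}
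We begin with two elementary bounds.

\begin{lemma}\label{easy}
1) Every overdamped tuning is $\sigma$-feasible and has $\TT\ge a/(8m)$. This is witnessed by $F(w)=\mu w^2/2$ with $\dd(0)=0$.

2) Every $\sigma$-feasible tuning with $a\le1/2$ has $\TT\ge1/(4a)$.
\end{lemma}
\begin{proof}
1) The roots of $z^2-(1+\gamma-m)z+\gamma$ satisfy $0\le z_-\le\sqrt\gamma\le z_+<1$ and $(1-z_+)(1-z_-)=m$. Take $x_{-1}=x_0=1$. Then $x_{t+1}-z_+x_t=z_-(x_t-z_+x_{t-1})\ge0$, so $x_t\ge z_+^t$. All gradients are positive, so $x_t$ decreases and the run is $1$-acute. Moreover, $1-z_+\le\sqrt m\le1/2$ and $1-z_+\le m/(1-\sqrt\gamma)\le2m/a$. Thus $\ln(1/z_+)\le4m/a$, which gives the claim.

2) Take an acute run of length $T+1$. By \eqref{kin},
\[
\|v_{T+1}\|^2\ge\gamma^{2T}\|v_1\|^2\ge\gamma^{2T}\bigl(\gamma^2\|v_0\|^2+m^2\|x_0\|^2\bigr).
\]
By \eqref{desc} and strong convexity, $\|v_{T+1}\|\le\|x_T\|+\|x_{T+1}\|\le2\sqrt{2f_T/m}$. Hence $\TT\ge1/(2\ln(1/\gamma))\ge1/(4a)$.
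\end{proof}

The next run turns steadily. It builds on the root-of-unity cycles of \cite{goujaud}, whose decaying version appears in \cite{hernanz}. The angle condition requires a very precise turning rate, and we obtain it by mixing two frequencies.

\begin{proposition}[Steady turning]\label{spiral}
Suppose that $\lambda\triangleq4m+220a^2/\ell\le a/10$. There are a loss on $\mathbb R^4$ and an infinite $0$-acute run with
\[
F(\w(t))-F^*=(1-\lambda)^{2t}\bigl(F(\w(0))-F^*\bigr)>0 .
\]
If the tuning is overdamped, there is also an infinite $0$-acute run in $\mathbb R^5$ with $\dd(0)=0$ whose error is at least a positive multiple of $(1-\lambda)^{2t}$.
\end{proposition}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\begin{proposition}[Turning in bursts]\label{burst}
There are absolute constants $\eps\in(0,1)$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $\kappa^{-1/2}\le\sigma\le(\ln\kappa)^{-3}$ and $\lambda\triangleq\sigma^{1/3}\kappa^{-1/2}$. If
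\begin{equation}\label{caseC}
a>\eps^{-4}\lambda\qquad\text{and}\qquad m>\eps^{-4}\lambda a/4,
\end{equation}
then $\TT(\eta,\gamma,\sigma)\ge1/(2\lambda)$.
\end{proposition}
\begin{proof}
The direction of the velocity follows a curve that keeps entering new dimensions. This allows the turning rate to vary over a wide range without violating convexity. The construction is given in Appendix \ref{appB}.
\end{proof}

\section{Convergence Analysis}
\subsection{Preliminaries}
Define
\begin{equation}\label{QR}
Q\triangleq7+640\min\Bigl\{\frac\ell a,\Bigl(\frac{\ell}{\sigma^2}\Bigr)^{1/3}\Bigr\},\qquad
R\triangleq\frac{2a}m+\frac Qa ,
\end{equation}
where the second entry of the minimum is infinite for $\sigma=0$. Let $n=\sqrt{8/a}$ if the first entry attains the minimum, and $n=(\sigma\ell)^{-1/3}$ otherwise. In both cases $n\ge1$ and $80\ell n^2\le Q$.

Let $\Pi_r$ be the projection onto the ball of radius $r$ about the origin. For a state $(x,v)$, with $g=\nabla f(x)$ and $A=-\ip gv$, we set
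\begin{align}
\Psi(g,v)&\triangleq-\ip{g}{\Pi_{(n+1)\|g\|}(v)},\notag\\
V(x,v)&\triangleq\|ax+\gamma v\|^2+\|v\|^2-4\Psi(g,v)+Q\bigl(f(x)+A\bigr).\label{V}
\end{align}
The vector $ax+\gamma v$ is the standard auxiliary sequence for MGD \cite{ghadimi}. The clipped term $\Psi$ charges the speed gained by fast turning to the change of the gradient, which \eqref{desc} controls. At an acute state $0\le\Psi\le A$, so
\begin{equation}\label{Vlow}
V\ge\|ax+\gamma v\|^2+\|v\|^2+Qf(x).
\end{equation}

\subsection{Contraction of Centralized MGD}
\begin{lemma}\label{contract}
If $(x_t,v_t)$ is $\sigma$-acute, then $V(x_{t+1},v_{t+1})\le(1-1/R)V(x_t,v_t)$. Every $\sigma$-acute run of length $T$ satisfies $V(x_0,v_0)\le2Q\eta E_0$ and
\[
F(\w(T))-F^*\le2e^{-T/R}E_0 .
\]
In particular, $\TT\le R$.
\end{lemma}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\subsection{Global Convergence}
The potential depends only on the current state, so it can be carried across aggregations.

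\begin{proposition}[Linear rate of MFL]\label{fed}
Let $T=K\tau$, and suppose that the runs $(\w_{[k]},\dd_{[k]})$, $1\le k\le K$, are $\sigma$-acute. For any number $h(\tau)$ satisfying \eqref{gap},
\[
F(\w(T))-F^*\le8e^{-T/R}E_0+\frac C\eta\Bigl(1+\frac{QR^2}{\tau^2}\Bigr)h(\tau)^2 .
\]
\end{proposition}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

This bound needs no assumption on $p$ or $\alpha$. Its last term vanishes if $\tau=1$ or $\delta=0$.

\section{Comparison Between the Upper and Lower Bounds}
We first consider the condition $\cos\theta\ge0$ with a fixed tuning.

\begin{proposition}[Rate of each overdamped tuning]\label{each}
For every overdamped tuning, with absolute implied constants,
\[
\TT(\eta,\gamma,0)=\Theta\Bigl(\frac{1-\gamma}{\eta\mu}+\frac{\eta\beta}{(1-\gamma)^2}\Bigr).
\]
The lower bound holds even for runs in dimension at most five with $\dd(0)=0$.
\end{proposition}
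\begin{proof}
Overdamping gives $m<a^2$, so $1/a<a/m$. Lemma \ref{contract} then yields $\TT\le9a/m+640\ell/a^2$. Lemma \ref{easy} gives $\TT\ge a/(8m)$. This suffices if $\ell<2240a$, because then $\ell/a^2<2240a/m$. Otherwise $4m+220a^2/\ell\le224a^2/\ell\le a/10$, and Proposition \ref{spiral} gives $\TT\ge1/(4\lambda)\ge\ell/(896a^2)$.
\end{proof}

More momentum reduces the first term and increases the second. They balance at $1-\gamma\approx\kappa^{-1/3}$ when $\eta\beta$ is constant. We now optimize over all tunings, overdamped or not, and include the margin $\sigma$.

\begin{proposition}[Best possible acceleration]\label{main}
Let $\TT^*(\sigma)$ be the infimum of $\TT(\eta,\gamma,\sigma)$ over all $\sigma$-feasible tunings, and let $\kappa$ exceed a sufficiently large absolute constant. For $0\le\sigma\le(\ln\kappa)^{-3}$,
\begin{equation}\label{answer}
\TT^*(\sigma)=\Theta\bigl(\min\{\kappa^{2/3},\ \sqrt\kappa\,\sigma^{-1/3}\}\bigr).
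\end{equation}
For $(\ln\kappa)^{-3}<\sigma\le1$, we have $\sqrt\kappa/8\le\TT^*(\sigma)\le C\sqrt\kappa\,\sigma^{-1/3}$.
\end{proposition}
\begin{proof}
For the upper bounds, take $\ell=1/2$ and $a=2\min\{\kappa^{-1/3},\kappa^{-1/2}\sigma^{-1/3}\}$. Then $m<a^2/4\le(1-\sqrt\gamma)^2$, so the tuning is overdamped and hence feasible. Substitution in \eqref{QR} gives the claimed order.

For the lower bound in \eqref{answer}, put $\sigma'=\max\{\sigma,\kappa^{-1/2}\}$ and $\lambda=(\sigma')^{1/3}\kappa^{-1/2}$. We must show $\TT\ge c/\lambda$. Let $\eps$ be as in Proposition \ref{burst}. There are three cases.
\begin{itemize}
\item If $a\le\eps^{-4}\lambda$, part 2 of Lemma \ref{easy} gives $\TT\ge\eps^4/(4\lambda)$.
\item If $a>\eps^{-4}\lambda$ and $m\le\eps^{-4}\lambda a/4$, then $m<a^2/4$. Part 1 gives $\TT\ge\eps^4/(2\lambda)$.
\item Otherwise \eqref{caseC} holds. Proposition \ref{burst} applies with $\sigma'$, and a $\sigma'$-acute run is $\sigma$-acute.
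\end{itemize}
Finally, for any $\sigma$, part 2 gives $\TT\ge\sqrt\kappa/8$ if $a\le2/\sqrt\kappa$. If $a>2/\sqrt\kappa$, then $m<1/\kappa<a^2/4$, and part 1 gives $\TT\ge\sqrt\kappa/4$.
\end{proof}

FL is the case $\gamma=0$, whose best time constant is $\Theta(\kappa)$. Thus the condition $\cos\theta\ge0$ gives MFL a gain of order exactly $\kappa^{1/3}$ over FL. Any fixed positive margin gives the full gain $\sqrt\kappa$.

\section{Discussion}
\subsection{Effect of the Condition $\alpha>0$}
We have dropped the second hypothesis of \cite{liu}. This is necessary if an accelerated bound is to cover the loss $\mu w^2/2$. On the run in part 1 of Lemma \ref{easy}, the gradients are positive and decreasing, so $p\ge(1-\gamma^T)/a$. By \eqref{alpha}, $\alpha>0$ implies $\ell\gamma^2p^2<4$. If this holds for every $T$, then $\ell\gamma^2\le4a^2$, and
\[
a/\ell\ge a/\sqrt\ell\ge\max\{a,\gamma/2\}\ge1/3 .
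\]
The time constant of this run is then at least $a/(8m)\ge\kappa/24$.

\subsection{Effect of Slightly Obtuse Angles}
The right angle is a sharp boundary. Take $\ell=1/2$ and $a=2\kappa^{-1/3}$, which attain the order $\kappa^{2/3}$. For large $\kappa$, the last paragraph of Appendix \ref{appA} gives a periodic run with constant positive error and $\cos\theta\ge-C\kappa^{-1/2}$. Hence Lemma \ref{contract} fails if acuteness is weakened to this bound, or to the requirement that the loss never increase.

\subsection{Scope}
The angle condition is a hypothesis on the run, as it is in \cite{liu}. We do not claim that a tuning enforces it on every loss, and by \cite{goujaud} no accelerated tuning can. Proposition \ref{burst} uses a nonzero initial momentum and a dimension that grows with $T$. For $\sigma>(\ln\kappa)^{-3}$, our bounds differ by a factor $O(\sigma^{-1/3})=O(\ln\kappa)$. We have not shown that the heterogeneity term in Proposition \ref{fed} is optimal.

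\section{Conclusion}
We have determined how much acceleration follows from the angle condition in the analysis of MFL. The condition $\cos\theta\ge0$ lowers the optimal time constant from order $\kappa$ to order $\kappa^{2/3}$, and no tuning lowers it further. A margin $\cos\theta\ge\sigma$ begins to help at $\sigma\approx\kappa^{-1/2}$ and then gives the order $\sqrt\kappa\,\sigma^{-1/3}$. In both regimes the obstruction is the speed that the discrete iteration gains when it turns.

\begin{thebibliography}{99}
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{wang} S. Wang, T. Tuor, T. Salonidis, K. K. Leung, C. Makaya, T. He, and K. Chan, ``Adaptive federated learning in resource constrained edge computing systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 37, 2019.
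\bibitem{polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 4, 1964.
\bibitem{ghadimi} E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, ``Global convergence of the heavy-ball method for convex optimization,'' in \emph{Proc. European Control Conference}, 2015.
\bibitem{lessard} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{goujaud} B. Goujaud, A. Taylor, and A. Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' arXiv:2307.11291, 2023.
\bibitem{fotopoulos} K. Fotopoulos, M. Helcig, K. Deck, and J. Alsbach, ``Non-acceleration of the heavy-ball method in 1D,'' arXiv:2610.25104, 2026.
\bibitem{hernanz} M. Hernanz, ``The optimal rate constant of heavy-ball momentum on smooth strongly convex functions,'' arXiv:2611.12310, 2026.
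\bibitem{verlet} ``Heavy-ball acceleration beyond quadratics via Verlet energies,'' arXiv:2612.10227, 2026.
\bibitem{liu} W. Liu, L. Chen, Y. Chen, and W. Zhang, ``Accelerating federated learning via momentum gradient descent,'' arXiv:1910.03197, 2019.
\bibitem{odonoghue} B. O'Donoghue and E. Cand\`es, ``Adaptive restart for accelerated gradient schemes,'' \emph{Found. Comput. Math.}, vol. 15, 2015.
\bibitem{taylor} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol. 161, 2017.
\bibitem{nesterov} Y. Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed. Springer, 2018.
\end{thebibliography}

\appendices

\section{Proof of Proposition \ref{spiral}}\label{appA}
\textbf{We first define the run.} The hypothesis implies $a\le1/2200$. Put
\[
r=1-\lambda,\quad \nu=2m+110a^2/\ell=\lambda/2,\quad S=r+\gamma/r,\quad D=r-\gamma/r,\quad c_*=1-\gamma/r .
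\]
Then $1.98\le S\le2$, $0\le D\le a$ and $0.9a\le c_*\le a$.

Let $P$ be the smallest positive even integer with $1-\cos(2\pi/P)\le0.9a$. Put $\phi=2\pi/P$ and $c_j=1-\cos(j\phi)$ for $j=1,2$. We have $P\ge20$, and $(1-\cos s)/s^2$ decreases on $(0,\pi)$. The minimality of $P$ therefore gives $c_1\ge0.9a(1-2/P)^2\ge0.72a$. Since $c_2=2c_1(2-c_1)$,
\begin{equation}\label{cs}
c_1\le c_*,\qquad 2.8a\le c_2\le3.6a,\qquad Sc_1-2\nu\ge a\ge D .
\end{equation}
Choose $\pi_1,\pi_2\ge0$ with $\pi_1+\pi_2=1$ and $\pi_1c_1+\pi_2c_2=c_*$.

Identify $\mathbb R^4$ with $\mathbb C^2$. Let $z_j=re^{\mathrm ij\phi}$ and $\zeta_j=(\gamma-z_j)(1-1/z_j)$. The two coordinates of the run, and its values, are
\[
x_t^{(j)}=\sqrt{\pi_j/c_j}\;z_j^t,\qquad v_t^{(j)}=(1-1/z_j)x_t^{(j)},\qquad g_t^{(j)}=\zeta_jx_t^{(j)},\qquad
f_t=\frac12\sum_j\operatorname{Re}\zeta_j\,|x_t^{(j)}|^2 .
\]
They satisfy \eqref{hb}, and
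\[
\operatorname{Re}\zeta_j=Sc_j+\lambda c_*,\qquad \operatorname{Im}\zeta_j=-D\sin(j\phi),\qquad |\zeta_j|^2\le55a^2 .
\]

\textbf{Next we check the angle.} We have $|1-1/z_j|^2=(\lambda^2+2rc_j)/r^2$ and $\operatorname{Re}z_j-\gamma=r(c_*-c_j)$. Hence
\[
A_t=r^{2t-1}\sum_j\frac{\pi_j}{c_j}(\lambda^2+2rc_j)(c_*-c_j)
=r^{2t-1}\lambda^2\Bigl(c_*\sum_j\frac{\pi_j}{c_j}-1\Bigr)\ge0
\]
by Jensen's inequality.

\textbf{We now verify \eqref{suff}.} A time shift rotates and rescales the data. It therefore suffices to treat the pairs $(0,k)$ for all $k\in\mathbb Z$. The right side of \eqref{suff} is at most $\nu\|x_k-x_0\|^2$, and
\[
B_{0k}=\sum_j\frac{\pi_j}{c_j}\Bigl(\frac{\operatorname{Re}\zeta_j}2|z_j^k-1|^2-\operatorname{Im}\zeta_j\operatorname{Im}z_j^k\Bigr).
\]
Using $|z_j^k-1|^2\ge2r^k(1-\cos(jk\phi))$, we obtain
\[
B_{0k}-\nu\|x_k-x_0\|^2\ge r^k\sum_j\frac{\pi_j}{c_j}U_j(jk\phi),\qquad
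U_j(\psi)\triangleq(Sc_j-2\nu)(1-\cos\psi)-D\sin(j\phi)|\sin\psi| .
\]
The function $U_j$ is even and $2\pi$-periodic, with $U_j(0)=0$. On $(0,\pi)$ it has the sign of the increasing function $(Sc_j-2\nu)\tan(\psi/2)-D\sin(j\phi)$. Since $S+D=2r$, $D=rc_*-\gamma\lambda/r$ and $\nu\le\gamma\lambda/r$,
\begin{equation}\label{U}
U_j(j\phi)=2c_j(rc_j-D-\nu)\ge2rc_j(c_j-c_*).
\end{equation}
There are three cases for $k$ modulo $P$.
\begin{itemize}
\item If $k\equiv0$, both terms of the sum vanish.
\item If $k\equiv\pm1$, the sum is nonnegative by \eqref{U} and the choice of $\pi_j$.
\item Otherwise $k\phi$ is at distance at least $2\phi$ from $2\pi\mathbb Z$. By \eqref{cs}, $U_1(2\phi)\ge0$, so $U_1(k\phi)\ge0$. Because $P$ is even, $2k\phi$ is at distance either $0$ or at least $2\phi$ from $2\pi\mathbb Z$. By \eqref{U}, $U_2(2\phi)\ge0$, so $U_2(2k\phi)\ge0$.
\end{itemize}
Lemma \ref{interp} now supplies the loss. The data converge to $(0,0,0)$, so its minimum is $0$. Finally, $f_t=r^{2t}f_0$ with $f_0>0$.

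\textbf{Then we remove the initial momentum.} For an overdamped tuning, choose $m'$ with $m<m'<\min\{\ell,(1-\sqrt\gamma)^2\}$. Let $y_t$ be the run on $m'y^2/2$ from rest at $y_0=1$. As in Lemma \ref{easy}, it is acute and decreases strictly to $0$.

Multiply the vectors of the spiral by a small $s>0$ and its values by $s^2$. Append $y_t$ as a fifth coordinate, and add the values. At time $0$ only, replace the first four coordinates of the velocity by $0$ and those of the gradient by $-sv_1$. The new sequence satisfies \eqref{hb}, starts from rest, and is $0$-acute.

Both sides of \eqref{thg} are additive over orthogonal components, so \eqref{thg} holds for $i,j\ge1$. For a pair of distinct times that includes $0$, the fifth coordinate satisfies it with a surplus of at least
\[
\frac{(m'-m)(\ell-m')}{2(\ell-m)}(y_0-y_1)^2>0 .
\]
The other coordinates contribute at most a fixed multiple of $s^2$, uniformly over these pairs. So Lemma \ref{interp} applies for small $s$, and the error at time $t$ is at least $s^2r^{2t}f_0$. \hfill$\square$

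\textbf{Finally, we give the periodic run of Section VII.} Keep $\nu=2m+110a^2/\ell\le a/20$, but set $\lambda=0$ and $r=1$, and choose the weights so that $\pi_1c_1+\pi_2c_2=a+\nu$. Then $U_j(j\phi)=2c_j(c_j-a-\nu)$, and the same three cases give \eqref{suff}. On this run $f_t$ is constant, $A_t=-2\nu$, $\|v_t\|^2=2$ and $\|g_t\|^2=2(a^2+2\gamma(a+\nu))\ge2a$. Hence $\cos\theta\ge-\nu/\sqrt a$. For $\ell=1/2$ and $a=2\kappa^{-1/3}$, this is at least $-C\kappa^{-1/2}$.

\section{Proof of Proposition \ref{burst}}\label{appB}
In this appendix, $c$, $C$ and the constants in $O(\cdot)$ do not depend on $\eps$. We take $\eps$ small and then $\kappa_0$ large in terms of $\eps$.

\textbf{We first record the relations between the parameters.} Put
\[
\xi=\sigma^{-1/3}\kappa^{-1/2},\qquad \phi_+=\sigma^{1/3},\qquad \phi_-=\xi/\eps .
\]
Then $\lambda\xi=1/\kappa$, $\lambda=\phi_+^2\xi$, $\xi^2\le\lambda$, $\xi\le\phi_+^2$ and $\phi_+\le1/\ln\kappa$. Condition \eqref{caseC} reads
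\begin{equation}\label{arange}
\eps^{-4}\lambda<a<4\eps^4\xi\ell .
\end{equation}
Together with $\ell<1$ and $m<1/\kappa$, this gives
\begin{equation}\label{par}
\begin{gathered}
a\le4\eps^5\phi_-,\qquad a\le4\eps^4\phi_+^2,\qquad \phi_-^2\le\lambda/\eps^2\le\eps^2a,\qquad \phi_+^2/\ell\le\eps,\\
m\le\eps\lambda\phi_-\le\eps\phi_-^2,\qquad \sigma\phi_-=\phi_+\lambda/\eps\le\eps\lambda,\qquad \phi_-^4/\ell\le\lambda a/\ell\le\eps\lambda .
\end{gathered}
\end{equation}
In particular, $\phi_-<\phi_+\le\eps^2$.

\textbf{Next we define the run.} Let $u(s)\in L^2(\mathbb R)$ be the function $y\mapsto(y-s)e^{-(y-s)^2}$, normalized to unit length. The curve $u$ has bounded first and second derivatives, and
\[
\ip{u(s)}{u(s')}=\Gamma(s-s'),\qquad \Gamma(r)\triangleq(1-r^2)e^{-r^2/2}.
\]
Given turning rates $\phi_t\in[\phi_-,\phi_+]$, let $s_0=0$, $\rho_0=e^3$ and
\[
s_{t+1}=s_t+\phi_t,\qquad b_t=2\sigma\phi_t+\sqrt\eps\,\lambda,\qquad
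\rho_{t+1}=\frac{\gamma\rho_t}{\Gamma(\phi_t)-b_t},\qquad q_t=\ln\rho_t+\lambda t .
\]
We choose the rates by repeating four phases.
\begin{enumerate}
\item \textit{Coast}: keep $\phi_t=\phi_-$ until $q_t\le0$.
\item \textit{Ramp up}: use $\phi_{t+1}=\min\{\phi_+,\phi_te^{\eps\phi_t}\}$ until $\phi_+$ is reached.
\item \textit{Burst}: keep $\phi_t=\phi_+$ until $q_t\ge3$.
\item \textit{Ramp down}: use $\phi_{t+1}=\max\{\phi_-,\phi_te^{-\eps\phi_t}\}$ until $\phi_-$ is reached.
\end{enumerate}
Write $u_t=u(s_t)$. Set $v_t=\rho_tu_t$, $x_t=v_1+\dots+v_t$ and $g_t=\gamma v_t-v_{t+1}$, so that \eqref{hb} holds. Here the origin is the starting point rather than the minimizer, which does not affect \eqref{suff}. By the definition of $\rho_{t+1}$,
\begin{equation}\label{gt}
g_t=-\rho_{t+1}(n_t+b_tu_t),\qquad n_t\triangleq u_{t+1}-\Gamma(\phi_t)u_t\perp u_t .
\end{equation}
Since $\|n_t\|^2=1-\Gamma(\phi_t)^2\le3\phi_t^2$,
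\[
\frac{A_t}{\|g_t\|\|v_t\|}=\frac{b_t}{\sqrt{b_t^2+\|n_t\|^2}}\ge\frac{2\sigma}{\sqrt{4\sigma^2+3}}\ge\sigma .
\]
So every state is $\sigma$-acute.

\textbf{We show that the speed is of order $e^{-\lambda t}$.} By \eqref{arange} and \eqref{par}, $b_t\le\eps^2\phi_t$. Taylor expansion gives
\begin{equation}\label{dq}
q_{t+1}-q_t=\lambda-a+\tfrac32\phi_t^2+b_t+O(a^2+\phi_t^4+b_t^2).
\end{equation}
This increment lies in $[-2a,-a/2]$ during a coast and in $[\phi_+^2,2\phi_+^2]$ during a burst.

At every step of a ramp except the last, $1/\phi_t$ changes by at least $\eps/2$, $\ln\phi_t$ changes by $\eps\phi_t$, and $\phi_t$ changes by at least $\eps\phi_t^2/2$. Over one ramp, therefore,
\[
\sum1\le\frac C{\eps\phi_-},\qquad \sum\phi_t\le\frac{C\ln\kappa}\eps,\qquad \sum\phi_t^2\le\frac{C\phi_+}\eps .
\]
The total variation of $q_t$ on a ramp is thus at most $C\eps^{-1}(a/\phi_-+\phi_++\sigma\ln\kappa)\le1/2$. It follows that all phases end and that $-1\le q_t\le4$, that is,
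\begin{equation}\label{speed}
ce^{-\lambda t}\le\rho_t\le Ce^{-\lambda t}.
\end{equation}
Each coast lasts at least $1/a$ steps, and each burst at most $5/\phi_+^2$ steps. Call consecutive phases 2--4 an \textit{excursion}. As $\ln\kappa\le1/\phi_+$, each excursion satisfies
\begin{equation}\label{exc}
\sum\phi_t\le C/(\eps\phi_+).
\end{equation}

By the rules above and \eqref{dq}, each of $\ln\phi_t$, $\ln b_t$ and $\ln\rho_t$ changes by at most $\eps\phi_t$ in step $t$. Hence, for all $i$ and $t$,
\begin{equation}\label{slow}
\phi_t/\phi_i,\quad b_t/b_i,\quad \rho_t/\rho_i\ \in\ \bigl[e^{-\eps|s_t-s_i|},\,e^{\eps|s_t-s_i|}\bigr].
\end{equation}
Since $n_t=\phi_tu'(s_t)+O(\phi_t^2)$, \eqref{gt} and \eqref{slow} give
\begin{equation}\label{gb}
\|g_t\|\le C\rho_t\phi_t,\qquad \|g_t-g_{t-1}\|\le C\rho_t\phi_t^2 .
\end{equation}

\textbf{We now assign the function values.} We have $A_t=b_t\rho_t\rho_{t+1}$. Define
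\[
e_t=2m\|v_t\|^2+\frac2\ell\|g_t-g_{t-1}\|^2\quad(t\ge1),\qquad f_i=\sum_{t>i}(A_t+e_t).
\]
By \eqref{gb} and \eqref{par},
\begin{equation}\label{et}
e_t\le C\rho_t^2(m+\phi_t^4/\ell)\le C\eps\rho_t^2\phi_t^2 .
\end{equation}
Consequently $A_t+e_t\le Ce^{-2\lambda t}(\sqrt\eps\lambda+m+\sigma\phi_t+\phi_t^4/\ell)$. The first two terms in the bracket are always $O(\sqrt\eps\lambda)$, and by \eqref{par} so are the last two during a coast. Over one excursion, the last two sum to at most $C\phi_+^2/(\eps\ell)$, by \eqref{exc} and $\sigma=\phi_+^3$. Excursions are at least $1/a$ steps apart. Their additional contribution to $f_i$ is therefore at most
\[
Ce^{-2\lambda i}\,\frac a\lambda\cdot\frac{\phi_+^2}{\eps\ell}=Ce^{-2\lambda i}\frac a{\eps\xi\ell}\le C\eps^3e^{-2\lambda i}.
\]
This proves the first of the following bounds, and the second follows from $b_t\ge\sqrt\eps\lambda$:
\begin{equation}\label{fb}
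0\le f_i\le C\sqrt\eps\,e^{-2\lambda i},\qquad
f_j-f_i\ge c\sqrt\eps\,(e^{-2\lambda j}-e^{-2\lambda i})\quad(j<i).
\end{equation}

\textbf{It remains to verify \eqref{suff}.} For $j=i-1$ we have $B_{ij}=e_i$, so \eqref{suff} holds with equality. Fix $j\notin\{i,i-1\}$ and put $r_t=s_t-s_i$. Let $\sum'$ denote $\sum_{t=i+1}^j$ if $j>i$, and $-\sum_{t=j+1}^i$ if $j<i$. Then $x_j-x_i=\sum'\rho_tu_t$, and \eqref{gt} gives $B_{ij}=X+Y+f_j-f_i$, where
\[
X=\rho_{i+1}{\sum}'\rho_tG(\phi_i,r_t),\qquad Y=\rho_{i+1}b_i{\sum}'\rho_t\Gamma(r_t),\qquad
G(\phi,r)\triangleq\Gamma(r-\phi)-\Gamma(\phi)\Gamma(r).
\]
For $0\le\phi\le1$, the function $\partial_\phi^2G$ vanishes at $r=0$, has a bounded derivative in $r$, and is $O(e^{-r^2/4})$. Therefore
\begin{equation}\label{G}
G(\phi,r)=-\phi\Gamma'(r)+O\bigl(\phi^2|r|e^{-r^2/4}\bigr),\qquad -\Gamma'(r)=r(3-r^2)e^{-r^2/2}.
\end{equation}

\textit{Case 1: $|r_j|\le1$.} By \eqref{slow}, $r_t=(1+O(\eps))(t-i)\phi_i$ for $t$ between $i$ and $j$. By \eqref{G}, $G(\phi_i,r)/(\phi_ir)\ge1$ for $0<|r|\le1$. Every signed term of $X$ is thus at least $c\rho_i^2\phi_i^2|t-i|$. Since $j\ne i-1$, it follows that
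\[
X\ge cW,\qquad W\triangleq\rho_i^2\phi_i^2(j-i)^2 .
\]
The rest of $B_{ij}$ is
\[
Y+f_j-f_i={\sum}'\Bigl(\rho_t\bigl[\rho_{i+1}b_i\Gamma(r_t)-\rho_{t+1}b_t\bigr]-e_t\Bigr).
\]
By \eqref{slow}, the square bracket is $O(\rho_ib_i|r_t|)$. With $b_i\le\eps\phi_i$ and \eqref{et}, the sum is $O(\eps W)$. By \eqref{gb} and \eqref{par}, the right side of \eqref{suff} is at most $C\rho_i^2(j-i)^2(m+\phi_i^4/\ell)\le C\eps W$. So \eqref{suff} holds for small $\eps$.

\textit{Case 2: $|r_j|>1$.} The points $r_t$ have spacing $\phi_t\le\eps$, and \eqref{slow} gives
\[
\rho_t=\frac{\rho_i}{\phi_i}\,\phi_t\bigl(1+O(\eps|r_t|e^{2\eps|r_t|})\bigr).
\]
Let $\Xi$ be any function with $|\Xi(r)|+|\Xi'(r)|\le Ce^{-r^2/6}$. Comparing a Riemann sum with its integral yields, uniformly in $i$ and $j$,
\begin{equation}\label{riem}
{\sum}'\rho_t\,\Xi(r_t)=\frac{\rho_i}{\phi_i}\Bigl(\int_0^{r_j}\Xi(r)\,dr+O(\eps)\Bigr).
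\end{equation}
Apply this to $-\Gamma'$, to $\Gamma$, and to $e^{-r^2/5}$, which controls the remainder in \eqref{G}. We get $X=\rho_i^2(1-\Gamma(r_j)+O(\eps))$ and $Y=O(\eps\rho_i^2)$. Since $\Gamma(r_j)\le0$,
\[
B_{ij}\ge\rho_i^2/2+f_j-f_i .
\]
Let $k=\min\{i,j\}$. By \eqref{speed} and \eqref{fb}, whether $j>i$ or $j<i$, we have $B_{ij}\ge c\sqrt\eps\,e^{-2\lambda k}$ for small $\eps$.

For the right side of \eqref{suff}, we use $|\Gamma(r)|\le Ce^{-r^2/5}$ and apply \eqref{riem} to the inner sum below:
\[
\|x_j-x_i\|^2\le\sum_{t>k}\rho_t\sum_{t'>k}\rho_{t'}|\Gamma(s_{t'}-s_t)|\le C\sum_{t>k}\frac{\rho_t^2}{\phi_t}\le\frac{Ce^{-2\lambda k}}{\lambda\phi_-}.
\]
Also $\|g_j-g_i\|^2\le C\phi_+^2e^{-2\lambda k}$. By \eqref{par}, the right side of \eqref{suff} is at most $C\eps e^{-2\lambda k}$. So \eqref{suff} holds for small $\eps$ in this case as well.

\textbf{Finally, we read off the rate.} For each $T$, apply Lemma \ref{interp} to the data at times $0,\dots,T$ in the span of $u_0,\dots,u_{T+1}$. This gives a loss with a $\sigma$-acute run of length $T$. Its minimizer is within $\|g_0\|/m$ of the starting point, so $E_0$ is bounded independently of $T$. By smoothness, the normalized error at time $T$ is at least
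\[
\frac{\|g_T\|^2}{2\ell}\ge\frac{\rho_{T+1}^2b_T^2}{2\ell}\ge c\,\eps\lambda^2e^{-2\lambda T}.
\]
Hence $\TT\ge1/(2\lambda)$. \hfill$\square$

\section{Proof of Lemma \ref{contract}}\label{appC}
We drop the index $t$ and mark time $t+1$ by a prime. Put $\Delta=\|g'-g\|$. Let $I=1$ if $\|v\|>n\|g\|$, and $I=0$ otherwise.

\textbf{We first bound the increase of $\Psi$ from below.} With $\Pi=\Pi_{(n+1)\|g\|}$,
\[
\Psi(g,v')-\Psi(g,\gamma v)=\ip{-g}{\Pi(\gamma v-g)-\Pi(\gamma v)} .
\]
This is nonnegative, because a projection onto a convex set is monotone. If $I=0$, both arguments of $\Pi$ lie in the ball, and the expression equals $\|g\|^2$. Since $A\ge0$ and $\Pi$ only rescales its argument, we also have $\Psi(g,\gamma v)\ge\gamma\Psi(g,v)\ge\Psi(g,v)-aA$.

Changing the radius of the ball by some amount moves the projection by at most that amount. Therefore
\[
|\Psi(g',v')-\Psi(g,v')|\le(n+1)\Delta(\|g'\|+\|g\|)\le2n\Delta(2\|g\|+\Delta)\le\tfrac12\|g\|^2+10n^2\Delta^2 .
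\]
Together these estimates give
\begin{equation}\label{dpsi}
\Psi'-\Psi\ge\tfrac12\|g\|^2-I\|g\|^2-aA-10n^2\Delta^2 .
\end{equation}

\textbf{Then we treat the other terms of $V$.} Let $y=ax+\gamma v$. By \eqref{hb}, $y'=y-g$. Convexity gives $\ip gx\ge f$. With \eqref{kin} and \eqref{desc}, we obtain
\begin{align*}
\|y'\|^2-\|y\|^2&\le-2af+2\gamma A+\|g\|^2,\\
\|v'\|^2-\|v\|^2&\le-a\|v\|^2+2\gamma A+\|g\|^2,\\
(f'+A')-(f+A)&\le-A-\Delta^2/(2\ell).
\end{align*}
Combine these with \eqref{dpsi} according to \eqref{V}. The terms $\|g\|^2$ without the factor $I$ cancel. The coefficient of $\Delta^2$ is $40n^2-Q/(2\ell)\le0$. Hence
\[
V'-V\le-2af-a\|v\|^2-(Q-4)A+4I\|g\|^2 .
\]
If $n=\sqrt{8/a}$, then $4I\|g\|^2\le4\|v\|^2/n^2=a\|v\|^2/2$. If $n=(\sigma\ell)^{-1/3}$, then
\[
4I\|g\|^2\le\frac{4\|g\|\|v\|}n\le\frac{4A}{\sigma n}=4\Bigl(\frac\ell{\sigma^2}\Bigr)^{1/3}A\le(Q-5)A .
\]
In both cases
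\begin{equation}\label{dV}
V'-V\le-\bigl(2af+a\|v\|^2/2+A\bigr).
\end{equation}

\textbf{Finally, we compare this decrease with $V$.} Since $\Psi\ge0$,
\begin{equation}\label{Vup}
V\le2a^2\|x\|^2+3\|v\|^2+Q(f+A).
\end{equation}
Using $\|x\|^2\le2f/m$, $Q\ge7$ and \eqref{QR}, the right side is at most $R(2af+a\|v\|^2/2+A)$. With \eqref{dV}, this proves $V'\le(1-1/R)V$.

Since $\ell<1$, we have $f\le\|x\|^2/2$ and $A\le(\|x\|^2+\|v\|^2)/2$. So \eqref{Vup} also gives $V(x_0,v_0)\le2Q(\|x_0\|^2+\|v_0\|^2)=2Q\eta E_0$. By \eqref{Vlow}, $f_T\le V(x_T,v_T)/Q\le2\eta e^{-T/R}E_0$. \hfill$\square$

\section{Proof of Proposition \ref{fed}}\label{appD}
Write $h=h(\tau)$. Let $(x,v)$ be the normalized state of the $k$-th centralized run at time $k\tau$, and put $S_k=\sqrt{V(x,v)}$. Let $(\tilde x,\tilde v)$ be the state of MFL at the same time.

\textbf{We first bound the effect of one aggregation.} In both sequences the velocity is the difference of the last two positions. By \eqref{gap},
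\[
\|\tilde x-x\|\le h,\qquad \|\tilde v-v\|\le2h,\qquad \|\tilde g-g\|\le h .
\]
By \eqref{Vlow}, $\|ax+\gamma v\|$ and $\|v\|$ are at most $S_k$. Also $n^2\|g\|^2\le2\ell n^2f(x)\le S_k^2$, so $\|g\|\le n\|g\|\le S_k$. It follows that each of $\|ax+\gamma v\|^2$, $\|v\|^2$, $f$ and $A$ changes by at most $C(S_kh+h^2)$. The same holds for $\Psi$, because
\[
|\Psi(\tilde g,\tilde v)-\Psi(g,v)|\le\|\tilde g-g\|\|\tilde v\|+\|g\|\bigl(\|\tilde v-v\|+(n+1)\|\tilde g-g\|\bigr).
\]
Hence $V(\tilde x,\tilde v)\le S_k^2+CQ(S_kh+h^2)\le(S_k+CQh)^2$.

\textbf{Then we sum over the intervals.} The next centralized run starts at $(\tilde x,\tilde v)$. Lemma \ref{contract} gives $S_1\le e^{-\tau/(2R)}\sqrt{2Q\eta E_0}$ and $S_{k+1}\le e^{-\tau/(2R)}(S_k+CQh)$. Since $\sum_{j\ge1}e^{-j\tau/(2R)}\le2R/\tau$,
\[
S_K\le e^{-T/(2R)}\sqrt{2Q\eta E_0}+CQRh/\tau .
\]
At $k=K$, smoothness and \eqref{Vlow} give
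\[
f(\tilde x)\le f(x)+\|g\|h+\ell h^2/2\le2f(x)+h^2\le2S_K^2/Q+h^2 .
\]
Substituting the bound on $S_K$ and dividing by $\eta$ completes the proof. \hfill$\square$

\end{document}
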